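# Summarized Universes: How Much a Relative Key Monitor Must Know in Advance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An and Cao showed that a deterministic monitor for relative keys can be forced to use all $n$ features when one suffices. They also showed that it can be $O(\log n\log m)$-competitive if it is given the universe of the $m$ instances that may arrive. We determine how far this requirement can be reduced, for keys with perfect conformity.

Let the monitor receive only a $b$-bit summary of the universe, and put $Q=nm/2^b$. We prove that the optimal competitive ratio is $\Theta(\sqrt{Q\log\log n})$ whenever $\log^2 n\log(nm)\le\sqrt Q\le\min\{n/2^{\sqrt{\log n}},\,m/\log n\}$. The lower bound allows unlimited computation and uses only streams that have a one-feature key. For all parameters the ratio is at least $\frac14\min\{n,m,\sqrt Q\}$, and $\lceil\log nm\rceil$ bits recover the ratio $O(\log n\log m)$.

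These short summaries index a table obtained by the probabilistic method. We also give a monitor with no table that never reads the universe. With high probability, one random initialization makes it $O(\log n\log m)$-competitive on all arrival orders at once, in $O(n)$ time per update.

## 1 INTRODUCTION

A relative key [2] explains the prediction of a model $M$ on an instance $x_0$. It is a set of features such that every instance in a *context* that agrees with $x_0$ on them gets the same prediction. When the context arrives as a stream, a *monitor* must keep the key valid and succinct. It must also keep the key *coherent*: a reported feature is never withdrawn.

An and Cao [2] study two extremes of deterministic monitoring. With no prior knowledge, the competitive ratio can be as large as the number $n$ of features (their Theorem 4). With *static features*, the universe of the $m$ possible instances is known and only the arrivals are uncertain. Their algorithm SSRK is then $O(\log n\log m)$-competitive (their Theorem 6).

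SSRK stores the universe and spends $O(nm)$ time per update. Yet one purpose of monitoring is to serve clients that cannot store their data.

**Example 1:** A provider holds $m=n^2$ profiles with $n$ binary features each, together with their predictions. A client wants to monitor a key as some of these profiles arrive. Running SSRK requires the provider to send $n^3$ bits. If it sends nothing, a deterministic client may end with $n$ features where one would do. □

This raises the question: *how much of the universe does a monitor need to know?*

**Summarizing the universe.** We let the provider inspect the universe and send any $b$ bits. The client must then be competitive on every stream drawn from that universe. Outside the two ends of the parameter range (see Theorem 2), the best possible ratio is

$$\Theta\left(\sqrt{\frac{nm\,\log\log n}{2^b}}\right).$$

**Example 2:** Continue with Example 1, with $n$ a power of two. With $\log n$ bits, the optimal ratio is still $\Theta(n)$. With $2\log n$ bits, it is $\Theta(\sqrt{n\log\log n})$. With $3\log n$ bits, it is $O(\log^2 n)$, which is what SSRK guarantees from all $n^3$ bits. □

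The square root comes from sharing instances. An adversary must defeat $2^b$ monitors, one per summary, with a single universe. Forcing one monitor to select $s$ features takes $s$ instances, and each instance can be used against about $n/s$ monitors.

The factor $\log\log n$ is less evident. We show that an adversary who keeps regrouping the monitors can use each instance against $\Theta(\log\log n)$ times as many. Our upper bound shows that no adversary gains more.

**Contributions.** All results concern perfect conformity ($\alpha=1$), as do the competitive guarantees in [2].

- We formulate monitoring from a summary and state the trade-off (Section 3).
- We give a monitor, QRK, that attains the ratio $O(\log n\log m)$ with $O(n)$ update time and $O(n\log\log n)$ bits of memory. For any fixed universe, a random initialization works with high probability for all streams simultaneously (Section 4).
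- We adapt QRK to shorter summaries, obtaining the ratio $O(\sqrt{Q\log\log n}+\log^2 n\log(nm))$, where $Q=nm/2^b$ (Section 5).
- We prove a matching lower bound, in the range of Theorem 2, for arbitrary summaries and monitors (Section 6).

## 2 PRELIMINARY AND RELATED RESEARCH

Logarithms are base 2 unless written $\ln$. Features are numbered $[n]=\{1,\dots,n\}$. We assume $n\ge4$ and $m\ge2$, and write $L=\lceil\log n\rceil+1$.

**Relative keys.** Only instances $x$ with $M(x)\ne M(x_0)$ constrain a key. We represent each by its *difference set* $D\subseteq[n]$, the nonempty set of features on which it differs from $x_0$. A set $E\subseteq[n]$ is a key exactly when it intersects every difference set in the context.

Every family of nonempty sets arises this way: take binary features, $x_0=0^n$, and let $M$ be their disjunction.

**Monitors.** A *universe* $U$ is a nonempty family of at most $m$ difference sets. A *stream* $\sigma$ over $U$ is a nonempty finite sequence of its members. We write $\mathrm{opt}(\sigma)\ge1$ for the size of a smallest key for $\sigma$.

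A *monitor* $\mathcal A$ deterministically maps each stream $\sigma$ to a key $E_{\mathcal A}(\sigma)$ that contains its keys for all prefixes of $\sigma$. Its competitive ratio on $U$ is

$$\mathrm{ratio}(\mathcal A,U)=\max_{\sigma\text{ over }U}\frac{|E_{\mathcal A}(\sigma)|}{\mathrm{opt}(\sigma)}.$$

**Prior work.** Monitoring is unweighted online set cover, with features as sets and instances as elements. Our results apply to that problem as well.

*(a) Known and unknown universes.* Alon et al. [1] gave the deterministic ratio $O(\log n\log m)$ for a known universe, with a nearly matching lower bound. For an unknown universe, deterministic algorithms have linear ratio [10], while randomized rounding retains the polylogarithmic ratio [7]. Doron-Arad and Naor [9] and Levin [11] recently proved unconditional lower bounds for randomized algorithms. The former also prove a lower bound under limited working memory, over exponentially large universes. These bounds do not measure how much of the universe must be known.

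*(b) Stronger adversaries.* Closest to Section 4 is the work of Borst, Eliáš and Venzin [6]. They obtain expected ratio $O(\log n\log m)$ against a semi-adaptive adversary, who fixes a universe and then chooses arrivals in response to the algorithm's decisions. Theorem 5 below allows the arrivals to depend on the entire random seed, including the parts that have not yet affected any decision. This is what lets a seed serve as a summary.

*(c) Advice.* Advice for online set cover has been studied with an oracle that sees the actual stream [8]. A general sampling argument turns randomized algorithms into algorithms with short advice [5], much as Newman's theorem does for communication protocols [14]. That argument picks a seed for each stream. A summary must instead serve every stream over its universe. We know of no earlier trade-off in this model.

**Borrowed techniques.** QRK is the primal-dual rule of Bar-Yehuda and Even [3] with artificial random costs. These costs resemble rounding thresholds [7] and exponential shifts [12]. Summing over possible executions is familiar from robust streaming [4], and our tables are sampled as in [5, 14]. Presenting the complement of the current key is the adversary of [2, 10]. The unbiased reweighting in Section 6 is in the style of the semi-random method [13].

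## 3 UNIVERSE SUMMARIES

We first define summaries (Section 3.1) and then state the main bounds (Section 3.2).

### 3.1 Monitoring from a Summary

Fixing the value of a $b$-bit summary fixes the client's behavior. A *$b$-bit scheme* is therefore a list of $N=2^b$ monitors $\mathcal A_1,\dots,\mathcal A_N$, which may depend on $n$, $m$ and $b$. The summary of $U$ is the index of the monitor to run. We place no limit on the computation of either party.

A monitor can be extended arbitrarily to streams that cannot occur under its summary. We may thus assume that every monitor is defined on all streams.

### 3.2 Problem and Complexity

**Problem statement.** For an integer $b\ge0$, we want to determine

$$\rho(n,m,b)=\min_{\mathcal A_1,\dots,\mathcal A_N}\ \max_{|U|\le m}\ \min_{a\in[N]}\ \mathrm{ratio}(\mathcal A_a,U).$$

Throughout, $Q=nm/2^b$. Our first result holds for all parameters.

**Theorem 1:** *For all $n$, $m$ and $b$,*

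$$\tfrac14\min\{n,m,\sqrt Q\}\ \le\ \rho(n,m,b)\ \le\ L(1+\log m)+Q+5.$$ □

Thus $\lceil\log nm\rceil$ bits give the ratio $O(\log n\log m)$. Conversely, a ratio $r<\frac14\min\{n,m\}$ needs at least $\log(nm)-2\log r-4$ bits. So when $\log n\log m=o(\min\{n,m\})$, the guarantee of SSRK takes $\log(nm)\pm O(\log\log(nm))$ bits.

**The tight trade-off.** For shorter summaries, neither side of Theorem 1 is the right answer.

**Theorem 2:** *The following hold with absolute constants.*

*(1) For all $n$, $m$ and $b$, we have $\rho(n,m,b)=O\big(\sqrt{Q\log\log n}+\log^2 n\log(nm)\big)$.*

*(2) If $\log n\le\sqrt Q\le\min\{n/2^{\sqrt{\log n}},\,m/\log n\}$, then $\rho(n,m,b)=\Omega(\sqrt{Q\log\log n})$. This holds even when only streams with $\mathrm{opt}=1$ are considered.*

*Hence $\rho(n,m,b)=\Theta(\sqrt{Q\log\log n})$ whenever*

$$\log^2 n\log(nm)\le\sqrt Q\le\min\{n/2^{\sqrt{\log n}},\,m/\log n\}.$$ □

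We prove the upper bounds in Sections 4 and 5, and the lower bounds in Section 6.

## 4 MONITORING WITH QUOTAS

**Algorithm.** QRK gives each feature a quota. A feature joins the key once it has appeared in that many counted violations of the key. The parameters are a *level vector* $\mathbf j\in[L]^n$, an integer *stretch* $\lambda\ge1$, a *cutoff* $\tau$, and a *starter set* $R\subseteq[n]$. *Basic* QRK has $\lambda=1$, $\tau=n$ and $R=\emptyset$.

**ALGORITHM 1:** Algorithm QRK

```
Before processing the first difference set:
1  E ← R;  c_f ← 0 for every feature f
Upon the arrival of a difference set D:
2  if D ∩ E = ∅ then
3      if |D| ≤ τ then                      // D is counted
4          foreach f ∈ D do
5              c_f ← c_f + 1
6              if c_f = λ·j_f then add f to E
7      if D ∩ E = ∅ then add the first feature of D to E
8  return E
```

**Analysis.** For a family $T$ of sets, let $\deg_T(f)$ be the number of its members that contain $f$.

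**Lemma 3:** *Run QRK on a stream $\sigma$ over $U$. Let $T$ be the family of counted sets, and $B$ the number of features that reach their quota. Let $y$ be the number of sets in $U$ that are larger than $\tau$ and disjoint from $R$. Then $c_f=\deg_T(f)\le\lambda j_f$ for all $f$, and*

$$|T|\le\lambda L\cdot\mathrm{opt}(\sigma),\qquad |E|\le|R|+y+|T|+B.$$

**Proof:** After line 7, $E$ intersects $D$. So no set passes line 2 twice, and $c_f=\deg_T(f)$. Once $c_f=\lambda j_f$, the feature $f$ is in $E$ and no further set containing it is counted.

Each counted set increments the counter of some feature of an optimal key, which bounds $|T|$. Line 6 adds $B$ features, and line 7 adds at most $|T|+y$. □

It remains to bound $B$. By Lemma 3, no counter ever exceeds its quota. We choose the levels so that meeting a quota exactly is about as likely as exceeding it. It is then unlikely that many quotas are met and none is exceeded.

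**Random levels.** Draw the levels independently, with $\Pr[j_f\le i]=2^{i-L}$ for $i\in[L]$. Then $\Pr[j_f=1]\le1/n$, and $\Pr[j_f=i]=\Pr[j_f<i]$ for $2\le i\le L$.

Fix $\theta\in(0,1]$ and an integer $\Delta\ge1$. Define

$$\psi(r,j)=\begin{cases}1&r<j,\\ 1+\theta&r=j,\\ 1-\theta&r>j,\end{cases}\qquad r_f(T)=\left\lfloor\frac{\deg_T(f)}{\Delta}+\frac12\right\rfloor .$$

The *score* of $\mathbf j$ on a family $V$ is

$$Y(\mathbf j,V)=\sum_{T\subseteq V}m^{-|T|}\prod_{f\in[n]}\psi(r_f(T),j_f).$$

All terms are nonnegative and the term $T=\emptyset$ equals 1. Hence $\log Y\ge0$.

**Lemma 4:** *(1) If $|V|\le m$, then $\mathbb E_{\mathbf j}\,Y(\mathbf j,V)\le8$.*

*(2) Let $\mathcal F$ be a collection of at most $2^d$ subsets of $[n]$, and let $N\ge1$. There are level vectors $\mathbf j^1,\dots,\mathbf j^N$ such that every $V\subseteq\mathcal F$ with $|V|\le m$ satisfies*

$$\sum_{a=1}^N\log Y(\mathbf j^a,V)\le d|V|+5N.$$

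**Proof:** (1) For every integer $r\ge0$,

$$\mathbb E\,\psi(r,j_f)=1+\theta\big(\Pr[j_f=r]-\Pr[j_f<r]\big)\le1+1/n.$$

By independence, $\mathbb EY\le(1+1/m)^m(1+1/n)^n\le e^2<8$.

(2) Draw the $N$ vectors independently. Summing over the families $V$ in question,

$$\mathbb E\sum_V2^{-d|V|}\prod_aY(\mathbf j^a,V)\le(1+2^{-d})^{|\mathcal F|}\,8^N\le e\cdot8^N\le2^{5N}.$$

Fix an outcome for which the sum is at most $2^{5N}$. Then each of its terms is too. □

**Theorem 5:** *Fix a universe $U$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathbf j$, basic QRK satisfies*

$$|E|\le L(1+\log m)\cdot\mathrm{opt}(\sigma)+3+\log(1/\delta)$$

*for all streams $\sigma$ over $U$ simultaneously. It uses $O(n)$ time per arrival and $O(n\log\log n)$ bits of memory, and needs to know neither $U$ nor $m$.*

**Proof:** Take $\theta=\Delta=1$. For any stream, Lemma 3 shows that its counted family $T$ contributes $m^{-|T|}2^B$ to $Y(\mathbf j,U)$. Thus $B\le|T|\log m+\log Y(\mathbf j,U)$, and

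$$|E|\le L(1+\log m)\cdot\mathrm{opt}(\sigma)+\log Y(\mathbf j,U).\tag{1}$$

The last term does not depend on $\sigma$. By Lemma 4(1) and Markov's inequality, it is at most $3+\log(1/\delta)$ with probability at least $1-\delta$. For each feature, the monitor stores one bit and two integers of value at most $L$. □

**Proof of the upper bound in Theorem 1:** Apply Lemma 4(2) with $\theta=\Delta=1$, $\mathcal F=2^{[n]}$ and $d=n$. Let $\mathcal A_a$ be basic QRK with levels $\mathbf j^a$. For every $U$, some $a$ has $\log Y(\mathbf j^a,U)\le Q+5$. Now use (1). □

## 5 MONITORING FROM SHORTER SUMMARIES

We next replace the term $Q$ by $\sqrt{Q\log\log n}$. We stretch the quotas (Section 5.1), treat large difference sets separately (Section 5.2), and combine the two (Section 5.3). In this section,

$$\theta=\tfrac12,\qquad\Delta=32L,\qquad\tau=n/L^2,\qquad\kappa=\log(eL^2)=\Theta(\log\log n).$$

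### 5.1 Stretched Quotas

The term $Q$ came from the $nm$ bits needed to describe $U$ in Lemma 4(2). With stretch $\lambda=q\Delta$, a random $1/q$ fraction of $U$ already shows which counters are near their quotas. Such a sample has a description $q$ times shorter. The sample is used only in the analysis.

**Lemma 6:** *Let $q\ge1$, $j\in[L]$ and $0\le c\le q\Delta j$ be integers. Let $X\sim\mathrm{Bin}(c,1/q)$ and $r=\lfloor X/\Delta+1/2\rfloor$. Then $\mathbb E\log\psi(r,j)\ge0$. If $c=q\Delta j$, then $\mathbb E\log\psi(r,j)\ge1/5$.*

The proof is in Appendix A. The first assertion matters because up to $n$ features may lie below their quotas, and their sampling errors must not accumulate.

### 5.2 Starter Sets

There are at most $(en/\tau)^\tau=2^{\kappa\tau}$ sets of size at most $\tau$, so these sets have short descriptions. Each larger set can be hit in advance by most of the monitors.

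**Lemma 7:** *Let $s\ge2L^2\ln N$ be a positive integer. There are sets $R_1,\dots,R_N\subseteq[n]$, each of size at most $s$, such that every set larger than $\tau$ is disjoint from at most $2\kappa n/s$ of them.*

**Proof:** Form each $R_a$ from $s$ independent uniform draws. Put $k=\lceil\tau\rceil$ and $t=\lfloor2\kappa n/s\rfloor+1$. We have $\binom nk\le(eL^2)^k\le e^{\kappa k}$ and $\ln N\le sk/(2n)$. So the probability that some $k$-set is disjoint from $t$ of the $R_a$ is at most

$$\binom nkN^te^{-stk/n}\le\exp\left(\kappa k-\frac{stk}{2n}\right)<1.$$

Every set larger than $\tau$ contains a $k$-set. □

### 5.3 The Scheme

**Proof of Theorem 2(1):** We may assume $N\le nm$. Otherwise we use only $\lfloor\log nm\rfloor$ bits, for which the claimed bound is already $O(\log^2 n\log(nm))$. Put

$$q=\left\lceil\sqrt{\kappa Q}/L^2\right\rceil,\qquad s=\left\lceil\sqrt{\kappa Q}+2L^2\ln N\right\rceil .$$

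Let $\mathcal F$ consist of the sets of size at most $\tau$. Take $\mathbf j^1,\dots,\mathbf j^N$ from Lemma 4(2) with $d=\kappa\tau$, and $R_1,\dots,R_N$ from Lemma 7. Monitor $\mathcal A_a$ is QRK with levels $\mathbf j^a$, stretch $q\Delta$, cutoff $\tau$ and starter set $R_a$.

Fix $U$. Let $y_a$ be the quantity $y$ of Lemma 3 for $\mathcal A_a$. Form $V$ by keeping each member of $U\cap\mathcal F$ independently with probability $1/q$, and put $z_a=\mathbb E_V\log Y(\mathbf j^a,V)\ge0$. Lemmas 7 and 4(2) give

$$\frac1N\sum_ay_a\le\frac{2\kappa Q}{s}\le2\sqrt{\kappa Q},\qquad\frac1N\sum_az_a\le\frac{\kappa Q}{qL^2}+5\le\sqrt{\kappa Q}+5.\tag{2}$$

Now run $\mathcal A_a$ on any stream over $U$, with $T$ and $B$ as in Lemma 3. Keeping only the term $T\cap V$ of the score,

$$\log Y(\mathbf j^a,V)\ge\sum_f\log\psi\big(r_f(T\cap V),j^a_f\big)-|T\cap V|\log m.$$

Here $\deg_{T\cap V}(f)\sim\mathrm{Bin}(c_f,1/q)$ and $c_f\le q\Delta j^a_f$. Taking expectations and applying Lemma 6 gives

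$$z_a\ge B/5-|T|(\log m)/q.$$

Lemma 3 gives $|T|\le32qL^2\cdot\mathrm{opt}$. Since $y_a$ and $z_a$ do not depend on the stream,

$$\mathrm{ratio}(\mathcal A_a,U)\le s+y_a+5z_a+32qL^2+160L^2\log m.$$

By (2), the average of the right side over $a$ is at most $40\sqrt{\kappa Q}+O(L^2\log(nm))$. Some index $a$ does at least as well as the average. □

## 6 A MATCHING LOWER BOUND

Say that a family $U$ *$s$-defeats* a monitor if some stream over $U$ has $\mathrm{opt}=1$ and makes the monitor select at least $s$ features. Adding sets to $U$ preserves this property. We need one small family that defeats all $N$ monitors of a scheme.

A monitor is *lazy* if it adds nothing when its key intersects the arriving set, and adds exactly one feature of that set otherwise. Any monitor can be simulated by a lazy one, which takes a feature from the simulated key only when it needs one. The lazy key is always a subset of the simulated key. So we assume that all monitors are lazy.

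### 6.1 Fixed Groups

To *attack* a group of monitors, we present to all of them the complement of the union of their keys, provided it is nonempty. Every member then adds one feature. Successive attacks use nested sets.

**Lemma 8:** *For any $N$ monitors and any integer $1\le s\le n$, some family of at most $s+2Ns^2/n$ sets $s$-defeats them all.*

**Proof:** Since $\lfloor n/s\rfloor\ge n/(2s)$, we can split the monitors into at most $1+2Ns/n$ groups of size at most $\lfloor n/s\rfloor$. Attack each group $s$ times. Before the last attack, its keys contain at most $\lfloor n/s\rfloor(s-1)<n$ features. The last set is therefore nonempty, and any feature in it is a key for the whole stream. □

**Proof of the lower bound in Theorem 1:** Let $s=\lfloor\frac12\min\{n,m,\sqrt Q\}\rfloor$. If $s=0$, the bound follows from $\rho\ge1$. Otherwise $s\ge\frac14\min\{n,m,\sqrt Q\}$, and Lemma 8 uses at most $m/2+m/2$ sets. □

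### 6.2 Regrouping

To save sets, we need groups much larger than $n/s$. The keys of such a group can cover most features, so the group can be attacked only briefly. We therefore form new random groups after every few attacks.

The difficulty is to keep $\mathrm{opt}=1$. Each monitor needs a feature that lies in all the sets it receives. Its fellow group members may cooperate to select exactly those features. We handle this by attacking *copies* of the monitors first. We then decide at random, separately for each monitor, whether it receives the resulting sets.

**Lemma 9:** *Consider $N$ monitors, positive integers $J,P,\ell$, and a real $\Lambda>0$. Put*

$$\varepsilon=\tfrac1{200},\qquad S=P\ell,\qquad g=N/J,\qquad\gamma=4^\Lambda,\qquad W=(2\gamma)^P.$$

*Suppose that*

- *(a) $gS\le\varepsilon\Lambda n$;*
- *(b) $\gamma^2g\ell\le\varepsilon n$;*
- *(c) $J\ge2\gamma P$;*
- *(d) $W\le g$ and $P\gamma WS\le\varepsilon n$.*

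*Then some family of at most $JS$ sets $(S/8)$-defeats at least $N/8$ of the monitors.*

**Proof sketch:** We run $P$ phases, each with $J$ random groups and $\ell$ attacks per group. Every monitor carries weights that track its remaining one-feature keys. We update these weights without bias, and the weights of different monitors stay nearly uncorrelated. The combined weight of a group is then well spread over the features, so the features selected in one phase carry little of it. In each phase, a constant fraction of the monitors can therefore be advanced. The complete proof is in Appendix A. □

Condition (a) permits groups that are larger than those of Lemma 8 by a factor of order $\Lambda$. Conditions (b) and (d) limit $\Lambda$ to order $\log\log n$.

### 6.3 Defeating Every Monitor

**Proof of Theorem 2(2):** For bounded $n$ the claim follows from the proof of Theorem 1, so let $n$ be large. Put

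$$\Lambda=\frac{\log\log n}{20},\qquad\gamma=4^\Lambda=(\log n)^{1/10},\qquad P=\lceil\Lambda\gamma^2\rceil,$$

$$\ell=\left\lfloor\frac{\sqrt{\varepsilon\Lambda Q/32}}{P}\right\rfloor,\qquad S=P\ell,\qquad g^*=\frac{\varepsilon\Lambda n}{S}.$$

Since $\sqrt Q\ge\log n$, we have $\ell\ge1$. Hence

$$\tfrac12\sqrt{\varepsilon\Lambda Q/32}\le S\le\sqrt{\varepsilon\Lambda Q/32}.$$

Also, $\log W=O((\log n)^{1/5}(\log\log n)^2)=o(\sqrt{\log n})$, whereas $n/S\ge2^{\sqrt{\log n}}/\sqrt\Lambda$. For large $n$ it follows that

$$W\le g^*/2\quad\text{and}\quad P\gamma WS\le\varepsilon n.\tag{3}$$

Suppose that $N'\ge2\gamma Pg^*$ monitors are not yet $(S/8)$-defeated. Apply Lemma 9 to them with $J=\lceil N'/g^*\rceil$, so that $g^*/2\le g\le g^*$. Conditions (a) and (c) are immediate. Condition (b) holds because $\gamma^2g^*\ell=\varepsilon n\Lambda\gamma^2/P\le\varepsilon n$. Condition (d) follows from (3).

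This application uses at most $2N'S/g^*$ sets and leaves at most $7N'/8$ monitors. Repeat it, starting from empty streams each time, until fewer than $2\gamma Pg^*$ monitors remain. The total number of sets is at most

$$\frac{16NS}{g^*}=\frac{16NS^2}{\varepsilon\Lambda n}\le\frac{NQ}{2n}=\frac m2.$$

Apply Lemma 8 with $s=S$ to the remaining monitors. The number of further sets is at most

$$S(1+4\varepsilon\gamma P\Lambda)=O\big(\sqrt Q\,(\log n)^{3/10}(\log\log n)^{5/2}\big).$$

For large $n$ this is at most $m/2$, because $m\ge\sqrt Q\log n$.

The union of all these families has at most $m$ sets and $(S/8)$-defeats every monitor. Thus $\rho(n,m,b)\ge S/8=\Omega(\sqrt{Q\log\log n})$. □

**Remark.** The upper bound of Section 5 holds on average over the index $a$, and the lower bound defeats every index. So Theorem 2 also describes the optimal expected ratio with $b$ *random* bits and no summary, when the universe is fixed first and the stream is chosen after the bits are revealed. In the tight range, inspecting the universe to choose the bits gains only a constant factor.

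## 7 CONCLUSION

For keys with perfect conformity, the guarantee that An and Cao obtain from a known universe can be obtained from $\lceil\log nm\rceil$ bits about it. With fewer bits, the optimal ratio is $\Theta(\sqrt{nm\log\log n/2^b})$ throughout the range of Theorem 2.

Three questions remain open. First, our tables depend only on $n$, $m$ and $b$, but we have no efficient construction of them. The monitor of Theorem 5 avoids tables, at the price of a longer seed and a small failure probability. Second, the bounds are not tight up to constants at the two ends of the range. Third, we have not treated conformity bounds $\alpha<1$.

## APPENDIX A: PROOFS

### Proof of Lemma 6

If $q=1$, then $X=c$ and $r\le j$, with equality when $c=\Delta j$. Both claims follow.

Let $q\ge2$ and $p=1/q$, so that $pc\le j\Delta$. For an integer $i$ with $j\Delta+8L\le i<c$, we have $c-i\le c(1-p)$. Therefore

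$$\frac{\Pr[X=i+1]}{\Pr[X=i]}=\frac{(c-i)p}{(i+1)(1-p)}\le\frac{j\Delta}{j\Delta+8L}\le\Big(1+\frac1{4L}\Big)^{-1}.$$

For $i\ge c$ we have $\Pr[X=i+1]=0$. Since $(1+\frac1{4L})^{8L}\ge4$, it follows that

$$\Pr[X=i+8L]\le\tfrac14\Pr[X=i]\qquad\text{for all }i\ge j\Delta+8L.$$

Summing over these $i$,

$$\Pr[r>j]=\Pr[X\ge j\Delta+16L]\le\tfrac14\Pr[X\ge j\Delta+8L]\le\tfrac14\Pr[r\ge j].$$

So $\Pr[r>j]\le\frac13\Pr[r=j]$. As $\log\frac32-\frac13>\frac14$,

$$\mathbb E\log\psi(r,j)=\Pr[r=j]\log\tfrac32-\Pr[r>j]\ge\tfrac14\Pr[r=j]\ge0.$$

If $c=q\Delta j$, then $X$ has mean $j\Delta$ and variance at most $32L^2$. Chebyshev's inequality gives $\Pr[r\ne j]\le32L^2/(16L)^2=1/8$. The expectation is then at least $7/32>1/5$. □

### Proof of Lemma 9

**The process.** For each monitor $a$ we maintain a stream $\sigma_a$, its key $E_a$, and weights $\mu_a(f)\ge0$. Initially the streams and keys are empty, and all weights equal $1/n$.

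At the start of a phase, let $o_f$ be the number of keys that contain $f$. Call $f$ *crowded* in this phase if $o_f>\Lambda J$, and *free* otherwise. Keys only grow, so a crowded feature stays crowded. Weights on crowded features are never changed.

For free $f$, put $\pi_f=(1-1/J)^{o_f}$. Condition (c) gives $J\ge2$, so $\pi_f\ge(1-1/J)^{\Lambda J}\ge1/\gamma$.

Each of the $P$ phases has three steps.

1. *Regroup.* Each monitor independently joins one of $J$ groups uniformly at random. For a group $G$, let $Z_G=[n]\setminus\bigcup_{a\in G}E_a$. For each $a\in G$ and each free $f$, multiply $\mu_a(f)$ by $\mathbf 1[f\in Z_G]/\pi_f$.

2. *Trial.* For each nonempty group $G$, attack copies of its members $\ell$ times, stopping early if their keys cover $[n]$. Let $K_G$ be the set of features that the copies add. Then $|K_G|\le\ell|G|$, and every trial set contains $Z_G\setminus K_G$. If $Z_G\setminus K_G\ne\emptyset$, all $\ell$ attacks took place.

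3. *Commit.* For $a\in G$, split its current total weight into three parts:
   - $w_a$, on crowded features;
   - $v_a$, on free features in $K_G$;
   - $u_a$, on free features outside $K_G$.

   Call $a$ *ready* if $u_a>v_a$. Each ready monitor draws an independent uniform sign $\xi_a\in\{-1,1\}$. Its weights on free features in $K_G$ are multiplied by $1-\xi_a$. Its weights on the other free features are multiplied by $1+\xi_av_a/u_a$. If $\xi_a=1$, it *commits*: the trial sets of $G$ are appended to $\sigma_a$. All other streams are unchanged.

The family in the lemma consists of all trial sets. There are at most $JP\ell=JS$ of them. Every key has at most $S$ features throughout.

**The streams have one-feature keys.** We maintain the following invariant: if $f$ is free and $\mu_a(f)>0$, then $f\notin E_a$ and $f$ lies in every set of $\sigma_a$.

The invariant holds initially. Zero weights stay zero, so only a commit could break it. After a commit, Steps 1 and 3 ensure that every free feature of positive weight lies in $Z_G\setminus K_G$. Such a feature belongs to all the appended sets and not to the new key. So the invariant is preserved.

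A committing monitor has $u_a>0$, so at least one such feature exists. Hence every commit adds exactly $\ell$ features to $E_a$ and leaves $\mathrm{opt}(\sigma_a)=1$. It remains to show that many monitors commit often.

**First moments.** If $f$ is free and $\mu_a(f)>0$, then $f\notin E_a$ by the invariant. So $f$ lies in $Z_G$ for the group of $a$ with probability exactly $\pi_f$. The multipliers in Step 1 thus have mean 1, and so do those in Step 3. They lie in $[0,\gamma]$ and $[0,2]$, respectively. Each weight is therefore a martingale, and at all times

$$\mathbb E\,\mu_a(f)=1/n,\qquad0\le\mu_a(f)\le W/n.\tag{4}$$

**Second moments.** Suppose that $a\ne a'$ both have positive weight on a free $f$. The probability that both weights survive Step 1 is

$$\frac{\pi_f}{J}+\Big(1-\frac1J\Big)\Big(1-\frac2J\Big)^{o_f}\le\frac{\pi_f}{J}+\pi_f^2\le\pi_f^2\Big(1+\frac\gamma J\Big).$$

So Step 1 multiplies the expectation of $\mu_a(f)\mu_{a'}(f)$ by at most $1+\gamma/J$. Step 3 preserves it, because the signs are independent. By (c), $(1+\gamma/J)^P\le e^{1/2}<2$. Together with (4) and (d), this gives at all times

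$$\mathbb E[\mu_a(f)\mu_{a'}(f)]\le\frac2{n^2}\quad(a\ne a'),\qquad\mathbb E[\mu_a(f)^2]\le\frac W{n^2}\le\frac g{n^2}.\tag{5}$$

We now fix a phase and prove three estimates.

**(i) Total weights stay near 1.** Step 3 preserves $\|\mu_a\|_1$, since

$$v_a(1-\xi_a)+u_a(1+\xi_av_a/u_a)=u_a+v_a.$$

For Step 1 of any phase, let $o_{ff'}$ be the number of keys that contain both $f$ and $f'$, with $o_{ff}=o_f$. Given the past, the variance of the new total weight is

$$\sum_{f,f'\text{ free}}\mu_a(f)\mu_a(f')\Big((1-1/J)^{-o_{ff'}}-1\Big).$$

The function $t\mapsto(1-1/J)^{-t}-1$ is convex, vanishes at 0, and is at most $\gamma$ at $t=\Lambda J$. Since $o_{ff'}\le\Lambda J$, the last factor is at most $\gamma o_{ff'}/(\Lambda J)$. For free $f$ we also have $\sum_{f'}o_{ff'}\le o_fS\le\Lambda JS$. By (4), the variance is at most $\|\mu_a\|_1\,\gamma WS/n$.

Martingale increments are orthogonal and $\mathbb E\|\mu_a\|_1=1$. Thus, by (d), at all times

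$$\mathbb E\big(\|\mu_a\|_1-1\big)^2\le\frac{P\gamma WS}{n}\le\varepsilon,\qquad\text{so}\qquad\mathbb E\,\big|\|\mu_a\|_1-1\big|\le\sqrt\varepsilon.\tag{6}$$

**(ii) Crowded features carry little weight.** By (a), at most $NS/(\Lambda J)\le\varepsilon n$ features are crowded. Let $\bar\mu=\frac1N\sum_a\mu_a$. From (5) and $g\le N$ we get $\mathbb E\|\bar\mu\|_2^2\le3/n$. The Cauchy–Schwarz inequality gives

$$\mathbb E\,\frac1N\sum_aw_a\le\sqrt{\varepsilon n}\cdot\mathbb E\|\bar\mu\|_2\le\sqrt{3\varepsilon}.\tag{7}$$

**(iii) Trials take little weight.** Let $\nu_G=\sum_{a\in G}\mu_a$, using the weights from *before* Step 1. The grouping is independent of these weights, and two monitors share a group with probability $1/J$. By (5),

$$\mathbb E\sum_G\|\nu_G\|_2^2\le\frac{Ng}{n}+\frac{N^2}{J}\cdot\frac2n=\frac{3Ng}{n}.$$

Step 1 multiplies weights by at most $\gamma$, and $\sum_G|K_G|\le N\ell$. So, whichever features the copies select,

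$$\sum_av_a\le\gamma\sum_G\sum_{f\in K_G}\nu_G(f)\le\gamma\sqrt{N\ell}\,\Big(\sum_G\|\nu_G\|_2^2\Big)^{1/2}.$$

Taking expectations and using (b),

$$\mathbb E\,\frac1N\sum_av_a\le\gamma\sqrt{3g\ell/n}\le\sqrt{3\varepsilon}.\tag{8}$$

**Counting commits.** If $a$ is not ready, then $\|\mu_a\|_1=u_a+v_a+w_a\le w_a+2v_a$. In that case

$$1\le\big|\|\mu_a\|_1-1\big|+w_a+2v_a.$$

By (6)–(8), the expected fraction of monitors that are not ready is at most $\sqrt\varepsilon+3\sqrt{3\varepsilon}<1/2$. A ready monitor commits with probability $1/2$. Over all phases, the average number of commits per monitor thus has expectation at least $P/4$.

Let $\varphi$ be the expected fraction of monitors that commit at least $P/8$ times. No monitor commits more than $P$ times, so $P/4\le\varphi P+P/8$, and $\varphi\ge1/8$.

Hence in some outcome at least $N/8$ monitors commit at least $P/8$ times. Each of them has selected at least $P\ell/8=S/8$ features on a stream with $\mathrm{opt}=1$. □
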